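\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\eproof}{\hfill\rule{1.5ex}{1.5ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\begin{document}

\begin{center}
{\Large\bf Long road trains and the curve shortening flow.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}
We study the kinematics of a truck that tows many short passive trailers. The trailers have comparable lengths. They may be hitched on or off their axles, with offsets uniformly smaller than the lengths. Collisions are ignored. We prove that the successive tracks converge to the curve shortening flow of the truck path, as long as this flow has bounded curvature. Two jackknifing problems are then solved for trailers that are sufficiently short relative to the road. On an open road whose chords are comparable with its arcs, any number of trailers can be towed, and the $k$th hitch angle is $O(k^{-1/2})$. The admissible length of a trailer does not depend on the number of trailers. On a simple closed road, convex or not, the largest number of trailers is determined by the enclosed area $A$. For on-axle trailers of length $l$ it is $\lfloor A/\pi l^2\rfloor$, with an error of at most one. Finally, for steering bounds that exclude jackknifing, we identify the curves that the tail can trace in the limit of many trailers. They are the images of admissible roads under the flow, and are therefore analytic.

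\section{Introduction.}

The truck with trailers is a basic example of a nonholonomic control system. Work on it divides into motion planning and stabilization. When the hitches lie on the axles, both problems are well understood for each fixed number of trailers. The path of the tail determines the whole motion \cite{RFLM}; see \cite{GLM} for computations with many trailers. Gusev and Makarov \cite{GM} call the system maneuverable, because its tail can trace every sufficiently smooth non-stop trajectory. They construct a feedback that stabilizes such a motion almost globally, both forward and backward. With off-axle hitches the system is in general not flat \cite{RFLM,Al}, and tracking laws such as that of \cite{Mi} presuppose a reference motion in which all trailers roll in the same direction.

The maneuverability theorem puts no bound on the steering, and it is not uniform in the number of trailers. If the truck has to keep to a given road, a prior question arises. How many trailers can follow it before one of them jackknifes? For on-axle hitches this is the moment when the train leaves the domain of the control law of \cite{GM}.

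One approach compares the motion with a steady turn. If the radius of curvature of the road is at least $R$, then on-axle trailers of lengths $l_k$ are safe when $\sum l_k^2<R^2$. This is sharp on a circle, but it treats a single bend as if it went on forever. Off-tracking estimates for many trailers with kingpin hitches are used for planning in \cite{SSB}.

A second approach comes from the geometry of bicycle tracks \cite{FLT} and concerns one trailer. Levi and Tabachnikov \cite{LT} proved Menzin's conjecture for convex curves: a trailer of length $l$ has a closed track if the road encloses an area greater than $\pi l^2$. Conditions on curvature and length are given in \cite{BHT}. A closed track may have cusps, so its existence does not exclude jackknifing. Madsen and Markvorsen \cite{MM} used repeated towing as a length-decreasing process that produces geodesics.

Our purpose is to find the law that governs a long train, and to use it to settle the jackknifing question for short trailers. Theorem~1 states that the $k$th track is close to the curve obtained from the road by the curve shortening flow at time
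$$t_k=\frac12\sum_{i\le k}(l_i^2-m_i^2),$$
where $m_i$ are the hitch offsets. Theorem~2 concerns open roads whose chords are comparable with their arcs. On them the steady-turn curvature bound $(R^2-2t_k)^{-1/2}$ is replaced by $C(R^2+t_k)^{-1/2}$, and there is no limit on the number of trailers. Theorem~3 gives the capacity of a simple closed road to within one trailer. Theorem~4 shows what remains of maneuverability for a long train with bounded steering. To our knowledge these results are new even for identical on-axle trailers.

The proof of Theorem~1 combines consistency with a maximum principle, as is usual for approximation schemes \cite{BS}. An off-axle trailer need not respect the ordering of curves, so the required regularity comes from an energy inequality. Theorems~2 and~3 go beyond any fixed interval of smooth existence of the flow. For the first we repeat the approximation on infinitely many scales, using the distance comparison method of Huisken \cite{Hu} and of Andrews and Bryan \cite{AB}. For the second we use the Gage--Hamilton--Grayson theorem and an exact monotonicity property of nearly circular tracks, which holds down to the scale of a single trailer.

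The model is kinematic and, as in \cite{GM}, collisions between parts of the train are ignored. The smallness thresholds for the trailer length are not computed. Open roads with two infinite parallel lanes are not covered by Theorem~2.

\section{Mathematical model of the road train.}

\begin{definition}
A road is a $C^2$ curve $\gamma:\R\to\R^2$, parametrized by arc length, whose curvature is bounded and Lipschitz. Its increasing reparametrizations are also called roads. A closed road is a periodic one.
\end{definition}

Let the road $\gamma_0(s)$ be the path of the truck hitch. If this hitch lies on the rear axle, bounds on the curvature $\kappa_0$ and on $\kappa_0'$ amount to bounds on the steering angle and on its rate per unit distance.

The trailers are numbered $k=1,\dots,n$, starting from the truck. Trailer $k$ has axle midpoint $x_k$, axis $e_k=(\cos\theta_k,\sin\theta_k)$ and normal $\nu_k=(-\sin\theta_k,\cos\theta_k)$. Its front hitch $\gamma_{k-1}$ and rear hitch $\gamma_k$ satisfy
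$$
\gamma_{k-1}=x_k+l_ke_k,\qquad \gamma_k=x_k-m_ke_k,\qquad \dot x_k=v_ke_k,
$$
where the dot denotes $d/ds$. The last equation expresses rolling without slipping. Hence
\begin{equation}\label{kin}
\dot\gamma_{k-1}=v_ke_k+l_k\dot\theta_k\nu_k,\qquad
\dot\gamma_k=v_ke_k-m_k\dot\theta_k\nu_k .
\end{equation}
These equations successively determine $v_k$ and $\dot\theta_k$. They form a differential equation for $(\theta_1,\dots,\theta_n)$ on a torus. Its solutions, which exist for all $s\in\R$, are called motions. The curve $\gamma_k$ is the $k$th track.

\begin{definition}
Trailer $k$ jackknifes when $v_k$ vanishes. A motion is regular if $v_k(s)>0$ for all $k$ and all $s\in\R$.
\end{definition}

For $m_k\equiv0$, the first jackknifing occurs when two neighboring axles become orthogonal. A regular motion can be run in either direction, so it describes pushing as well as pulling.

Fix $\lambda\in(0,1]$. All constants below may depend on $\lambda$.

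\begin{definition}
A train has size $l$ if $0<l_k\le l$ and $l_k^2-m_k^2\ge\lambda l^2$ for all $k$.
\end{definition}

Thus $\lambda l^2/2\le t_k-t_{k-1}\le l^2/2$, with $t_0=0$. The excluded case $m_k=l_k$ is of a different nature: it is the integrable bicycle correspondence \cite{BLPT}.

Consider one trailer with $v_k>0$, and omit its index where possible. Let $\xi$ be the arc length of the axle path $x$, let $z$ be its curvature, and put $\zeta=dz/d\xi$. For $a\in\R$ the curve $x+ae$ has length element $J\,d\xi$, where $J=(1+a^2z^2)^{1/2}$, and tangent angle $\theta+\arctan az$. Its curvature $\kappa^a$ therefore satisfies
\begin{equation}\label{curv}
\kappa^a=\frac zJ+\frac{a\zeta}{J^3},\qquad
\frac{d\kappa^a}{d\xi}=\frac{\zeta+a\zeta'}{J^3}-\frac{3a^3z\zeta^2}{J^5}.
\end{equation}
The values $a=l_k$ and $a=-m_k$ give the curvatures $\kappa_{k-1}$ and $\kappa_k$ of two consecutive tracks. The hitch angle is
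$$\theta_k-\theta_{k+1}=\arctan m_kz_k+\arctan l_{k+1}z_{k+1}.$$
Let $\beta=\arctan l_kz$ be the angle from $e_k$ to $\dot\gamma_{k-1}$.

\begin{proposition}\label{P1}
Let $\gamma_{k-1}$ be a road with $\kappa_-\le\kappa_{k-1}\le\kappa_+$, where $l_k|\kappa_\pm|<1$. Then trailer $k$ has exactly one motion with $v_k\ge0$ on $\R$. In this motion $v_k>0$,
\begin{equation}\label{beta}
\kappa_-\le l_k^{-1}\sin\beta\le\kappa_+,
\end{equation}
and $\gamma_k$ is a road. If $\gamma_{k-1}$ is closed, then $x_k$ and $\gamma_k$ are closed and have the same rotation index, and $\gamma_k$ is not longer than $\gamma_{k-1}$.
\end{proposition}

{\bf Proof.} In the arc length of $\gamma_{k-1}$, equation (\ref{kin}) reads $\beta'=\kappa_{k-1}-l_k^{-1}\sin\beta$. The condition $v_k\ge0$ means $|\beta|\le\pi/2$. The subinterval defined by (\ref{beta}) is forward invariant, and on it the right-hand side decreases in $\beta$ at a uniform rate. So exactly one solution stays in it on all of $\R$. A solution that takes any other value in $[-\pi/2,\pi/2]$ leaves $[-\pi/2,\pi/2]$ in backward time. Uniqueness implies periodicity for closed roads.

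By (\ref{curv}) with $a=l_k$, the function $\zeta$ is bounded and Lipschitz. By (\ref{curv}) with $a=-m_k$, so is $\kappa_k$. The comparison of lengths follows from $|m_k|<l_k$. \eproof

\begin{remark}
For on-axle trailers and $|\kappa_0|\le1/R$, induction in (\ref{beta}) gives the steady-turn bound $|\kappa_k|\le(R^2-2t_k)^{-1/2}$ when $2t_k<R^2$. On a circle it is an equality.
\end{remark}

\section{Curve shortening flow.}

The flow of a road is a family of complete curves $X(u,t)$, $u\in\R$, smooth for $t>0$, such that $X(\cdot,0)$ parametrizes the road and
$$X_t=\kappa N.$$
Here $\tau$, $N$ and $\kappa$ denote the unit tangent, the unit normal and the curvature. We require $\kappa$ to be bounded on compact time intervals, and we take for $u$ the arc length at some positive time. If $s$ is the arc length at time $t$, then
$$(ds)_t=-\kappa^2ds,\qquad N_t=-\kappa_s\tau,\qquad \kappa_t=\kappa_{ss}+\kappa^3.$$
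We use the following known facts.

\begin{itemize}
\item[F1.] A road with $|\kappa|\le K$ has a flow for $t<1/(2K^2)$, and $|\kappa|\le(K^{-2}-2t)^{-1/2}$. The flow continues as long as its curvature stays bounded. If $|\kappa|\le K$ on $[0,T]$, then $|\partial_s^j\kappa|\le C(j,K,T)\,t^{-j/2}$. See \cite{EH}.
\item[F2.] The flow of a simple closed counterclockwise curve enclosing area $A$ exists for $t<A/2\pi$. If its length is $2\pi\rho(t)$, then $\rho(t)\to0$ and $\rho(t)\kappa\to1$ uniformly as $t\to A/2\pi$. See \cite{GH,Gr,AB}.
\item[F3.] For $t>0$ the curve $X(\cdot,t)$ is real analytic. This is the spatial analyticity \cite{Fr} of solutions of $y_t=y_{xx}/(1+y_x^2)$.
\end{itemize}

Uniqueness of the flow need not be assumed, since it follows from Theorem~1.

\begin{definition}
A road is $c$-chord-arc, $0<c\le1$, if the endpoints of each of its arcs of length $L$ are at distance at least $cL$.
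\end{definition}

A road that is a graph of bounded slope has this property. So does every road without self-intersections that consists of two rays outside a bounded set, unless the rays go to infinity in the same direction.

\begin{proposition}\label{P2}
The flow of a $c$-chord-arc road with $|\kappa|\le1$ exists for all $t\ge0$, remains $c$-chord-arc, and satisfies $|\kappa|\le12c^{-3}(1+t)^{-1/2}$.
\end{proposition}

Appendix~A contains the proof, which adapts \cite{Hu,AB} to these curves.

\section{Tracks of a long train.}

\subsection{The effect of one trailer.}

For a road $\gamma$ define the local energy
$$
B(\gamma)=\sup_{s_0}\int_\R\kappa_s^2\,\psi(s-s_0)\,ds,\qquad \psi(s)=\frac1{1+s^2}.
$$
Then $B(\gamma)\le\pi\sup\kappa_s^2$. On an arc of length $h\le1$ the curvature varies by at most $(2B(\gamma)h)^{1/2}$. Let $N_k$ be the unit normal of $\gamma_k$.

\begin{proposition}\label{P3}
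For every $K$ there are $l_*>0$ and $C_1=C_1(K)$ such that, if $|\kappa_{k-1}|\le K$ and the train has size $l\le l_*$, then
\begin{equation}\label{energy}
B(\gamma_k)\le(1-l^2)B(\gamma_{k-1})+C_1l^2 .
\end{equation}
Moreover, there is an increasing homeomorphism $P\mapsto Q$ between the parametrized curves $\gamma_k$ and $\gamma_{k-1}$ such that
\begin{equation}\label{step}
P-Q=(t_k-t_{k-1})\,\kappa_k(P)N_k(P)+O(l^{5/2}).
\end{equation}
The constant in (\ref{step}) depends only on $K$ and on an upper bound for $B(\gamma_{k-1})$.
\end{proposition}

{\bf Proof.} For small $l$, formulae (\ref{beta}) and (\ref{curv}) give $|z|\le2K$, $l|\zeta|\le C$ and $|\kappa_k|\le C$. Choose an arbitrary origin for $\xi$, and put
$$U=\int\zeta^2\psi\,d\xi,\qquad W=\int\zeta'^2\psi\,d\xi .$$
For $a\in\{l_k,-m_k\}$, let $I_a$ be the integral in the definition of $B(x+ae)$, centered at the point $\xi=-a$. We have $J=1+O(l^2)$, so $s-s_0=(1+O(l^2))(\xi+a)$. The functions $|\xi\psi'|$, $|\psi'|$ and $|\psi''|$ are bounded by $C\psi$. Consequently
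$$\psi(s-s_0)=\psi(\xi)+a\psi'(\xi)+O(l^2)\psi(\xi).$$
By (\ref{curv}), $d\kappa^a/d\xi=\zeta+a\zeta'+O(l^2)(|\zeta|+l|\zeta'|)$. Therefore
$$
I_a=\int(\zeta+a\zeta')^2(\psi+a\psi')\,d\xi+O(l^2)(U+l^2W).
$$
The term linear in $a$ is $a\int(\zeta^2\psi)'=0$. Also $\int(\zeta^2)'\psi'=-\int\zeta^2\psi''=O(U)$. Thus
\begin{equation}\label{Ia}
I_a=U+a^2W+O(l^2U+l^3W).
\end{equation}

Integration by parts gives $U=-\int z(\zeta'\psi+\zeta\psi')\le C(\sqrt W+\sqrt U)$, and hence $U\le C(1+\sqrt W)$. For small $l$ it follows that
$$
I_{-m_k}-(1-l^2)I_{l_k}\le l^2\bigl(-\lambda W+C(1+\sqrt W)+ClW\bigr)\le C_1l^2 .
$$
Taking the supremum over the origin proves (\ref{energy}).

By (\ref{Ia}), $U+l^2W\le CB(\gamma_{k-1})$. So $\zeta(0)^2\le C(U+\sqrt{UW})\le C/l$, where $C$ now also depends on the bound for $B(\gamma_{k-1})$. As the origin is arbitrary, $|\zeta|\le Cl^{-1/2}$ everywhere.

Put $g(a)=x(-a)+ae(-a)$, $P=g(-m_k)$ and $Q=g(l_k)$. Moving the origin defines the correspondence $P\mapsto Q$. Since $g'(a)=-a\,z(-a)\nu(-a)$,
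$$P-Q=\int_{-m_k}^{l_k}a\,z(-a)\nu(-a)\,da .$$
On this interval $z\nu=\kappa_k(P)N_k(P)+O(\sqrt l)$, by (\ref{curv}) and the bound on $\zeta$. This gives (\ref{step}). \eproof

\subsection{Main result.}

\begin{theorem}\label{T1}
Let $\gamma_0$ be a road with $B(\gamma_0)\le B_0$, and let its flow $X$ exist on $[0,T]$ with $|\kappa|\le K$. There are $l_*>0$ and $C$, depending only on $K,B_0,T,\lambda$, with the following property. Every train of size $l\le l_*$ with $t_n\le T$ has a unique regular motion. Its tracks satisfy $|\kappa_k|\le K+1$. For $k\ge1$ they can be parametrized by $u$ so that
\begin{gather}
|\gamma_k(u)-X(u,t_k)|+\left|\frac{|\gamma_k'(u)|}{|X_u(u,t_k)|}-1\right|\le C\sqrt l,\label{close}\\
|\kappa_k(u)-\kappa(u,t_k)|\le Cl^{1/12}t_k^{-1/2}.\label{closek}
\end{gather}
\end{theorem}

\begin{remark}
The road may be open or closed, and it may intersect itself. No optimality is claimed for the exponents.
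\end{remark}

{\bf Proof.} By F1, for small $l$ the flow extends to $[0,T+l]$ with $|\kappa|\le K+1/2$. We compare $\gamma_k$ with the flow at the time $t_k+l$, where the derivative bounds of F1 are available.

The map $(u,r,t)\mapsto(X+rN,t)$ is a local diffeomorphism for $|r|\le r_0=1/(2K+2)$ and $l\le t\le T+l$. Its local inverses have bounded first derivatives. Hence a path issuing from an image point can be lifted for as long as $|r|$ stays below $r_0/2$. For the function $r(x,t)$ given by a local inverse,
\begin{equation}\label{r}
\nabla r=N,\qquad r_t=-\kappa,\qquad \nabla^2r=-\frac{\kappa}{1-r\kappa}\,\tau\otimes\tau .
\end{equation}
By F1, all its second derivatives in $(x,t)$ are $O(1/l)$.

We prove by induction that $\gamma_k$ exists, that $|\kappa_k|\le K+1$, and that
$$\gamma_k=X(u_k,t_k+l)+f_k\,N(u_k,t_k+l).$$
Here $u_k$ and $f_k$ are $C^2$ functions on $\gamma_k$, and $u_k\to\pm\infty$ at the respective ends. We also prove that $F_k=\sup|f_k|$ satisfies
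\begin{equation}\label{F}
F_0\le(K+1)l,\qquad F_k\le(1+Cl^2)F_{k-1}+Cl^{5/2}.
\end{equation}
Since $k\le2T/(\lambda l^2)$, these inequalities imply $F_k\le C\sqrt l<r_0/4$ for small $l$.

For $k=0$, lift the segments from $X(u,l)$ to $X(u,0)$ at the fixed time $l$. Suppose now that the assertion holds up to $k-1$. Proposition~\ref{P1} gives $\gamma_k$, and (\ref{energy}) gives $B(\gamma_j)\le B_0+C_1(K+1)$ for $j\le k$. So (\ref{step}) holds with a uniform constant. Define $u_k(P)$ and $f_k(P)$ by lifting the segment from $(Q,t_{k-1}+l)$ to $(P,t_k+l)$, which has length $O(l^2)$. The difference $u_k(P)-u_{k-1}(Q)$ is bounded, so $u_k$ has the required limits.

Put $b=N\cdot N_k$. Taylor's formula at $(P,t_k+l)$, together with (\ref{step}) and (\ref{r}), yields
$$f_k(P)-f_{k-1}(Q)=(t_k-t_{k-1})(\kappa_kb-\kappa)+O(l^{5/2}).$$
Differentiating $f_k=r(\gamma_k,t_k+l)$ in the arc length of $\gamma_k$, we get
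\begin{equation}\label{f2}
b^2=1-f_k'^2,\qquad f_k''=\kappa_kb-\frac{\kappa b^2}{1-f_k\kappa}.
\end{equation}
Hence
$$f_k(P)-f_{k-1}(Q)=(t_k-t_{k-1})\bigl(f_k''+O(|f_k|+f_k'^2)\bigr)+O(l^{5/2}).$$
A bounded $C^2$ function $f$ on $\R$ has a sequence of points along which $f\to\sup f$, $f'\to0$ and $\limsup f''\le0$. Applying this to $f_k$ and to $-f_k$ gives $F_k\le F_{k-1}+Cl^2F_k+Cl^{5/2}$. This proves (\ref{F}).

By (\ref{f2}), $f_k''$ is uniformly bounded, so $|f_k'|\le C\sqrt{F_k}\le Cl^{1/4}$. Thus $|b|=1+O(\sqrt l)$. Further,
$$|X_u|\,u_k'=\frac b{1-f_k\kappa},$$
and the limits of $u_k$ force $b>0$. So $u_k$ is an increasing diffeomorphism onto $\R$, and (\ref{close}) holds with $t_k+l$ in place of $t_k$.

Now (\ref{f2}) gives $\kappa_k-\kappa=f_k''+O(\sqrt l)$. Average this over an arc of length $h=l^{1/6}$. The mean of $f_k''$ is $O(l^{1/4}/h)=O(l^{1/12})$, and $\kappa_k$ varies on the arc by $O(\sqrt h)=O(l^{1/12})$. Therefore $|\kappa_k|\le K+1/2+Cl^{1/12}\le K+1$, which completes the induction.

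On the same arc $\kappa$ varies by $O(ht_k^{-1/2})$. This gives (\ref{closek}) with the flow evaluated at $t_k+l$. Returning to the time $t_k$ changes $X$ and $\log|X_u|$ by $O(l)$, and changes $\kappa$ by $O(\min(1,l/t_k))=O(\sqrt{l/t_k})$. These errors are absorbed. Uniqueness follows from Proposition~\ref{P1}. \eproof

\section{Open roads and trains of any length.}

\begin{theorem}\label{T2}
For every $c\in(0,1]$ there are $\varepsilon>0$ and $C$, depending only on $c$ and $\lambda$, with the following property. Let $\gamma_0$ be a $c$-chord-arc road with $|\kappa_0|\le1/R$ and $|\kappa_0'|\le1/R^2$. Then every train of size $l\le\varepsilon R$, with any number of trailers, has a unique regular motion. For all $k\ge1$,
\begin{equation}\label{decay}
|\kappa_k|+|z_k|\le\frac C{\sqrt{R^2+t_k}},
\end{equation}
and the Hausdorff distance between $\gamma_k$ and $\gamma_0$ is at most $Ct_k/\sqrt{R^2+t_k}$.
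\end{theorem}

\begin{remark}
The $k$th hitch angle is thus $O(k^{-1/2})$. The order in (\ref{decay}) is exact for a road made of two nonparallel rays joined by a bend. Otherwise, along a subsequence, the tracks scaled by $t_k^{-1/2}$ would converge to a full line lying within bounded distance of the two rays.
\end{remark}

{\bf Proof.} We may assume that $R=1$ and $c\le1/2$. Put
$$K=12(c/2)^{-3},\qquad T=32K^2,\qquad C_1=C_1(K+1),\qquad B_0=64(C_1+1).$$
Let $G(c')$ be the class of $c'$-chord-arc roads with $|\kappa|\le1$ and $B\le B_0$. The given road belongs to $G(c)$.

Consider any road in $G(c')$, where $c/2\le c'\le c$, and a train of size $l\le\varepsilon$. By Proposition~\ref{P2}, for small $\varepsilon$ Theorem~\ref{T1} applies to all trailers with $t_k\le T$. Its constants depend only on $c$ and $\lambda$. Suppose that further trailers remain, and let $j$ be the last index with $t_j\le T$. Then $t_j\ge T/2$. We establish three properties of $\gamma_j$.

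First, at the time $t_j$ the flow has $|\kappa|\le1/4$. By (\ref{closek}), $|\kappa_j|\le1/2$ for small $\varepsilon$.

Second, $jl^2\ge2t_j\ge T$, so (\ref{energy}) gives
$$B(\gamma_j)\le e^{-T}B_0+C_1\le B_0/32 .$$

Third, an arc of $\gamma_j$ of length $L\le1$ has a chord of length at least $4\sin(L/4)\ge L/2$. For $L\ge1$, Proposition~\ref{P2} and (\ref{close}) bound the chord from below by $c'(1-C\sqrt l)L-2C\sqrt l$. So $\gamma_j$ is $(c'-C_2\sqrt l)$-chord-arc, where $C_2=C_2(c,\lambda)$.

Shrinking a curve by the factor $2$ doubles its curvature and preserves the chord-arc constant. It multiplies $B$ by at most $32$, since $\psi(s/2)\le4\psi(s)$. Therefore
$$\tfrac12\gamma_j\in G(c'-C_2\sqrt l).$$
In the new units the remaining trailers form a train of size $l/2$, towed along this road. We repeat the argument. The total loss in the chord-arc constant over any number of stages is at most
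$$C_2\sum_{i\ge0}\sqrt{l/2^i}\le4C_2\sqrt\varepsilon,$$
which is at most $c/2$ for small $\varepsilon$. Hence the process continues until the train is exhausted.

Let trailer $k$ belong to stage $i=0,1,\dots$. In the original units, $|\kappa_k|+|z_k|\le C2^{-i}$ and $t_k\le T(1+4+\dots+4^i)\le2T4^i$. This proves (\ref{decay}). By (\ref{step}), applied in the units of stage $i$, the Hausdorff distance between $\gamma_k$ and $\gamma_{k-1}$ is at most
$$Cl^22^{-i}\le C(t_k-t_{k-1})(1+t_k)^{-1/2}.$$
Summation gives the last assertion. \eproof

\section{Closed roads and the area law.}

If the axle path $x$ is closed and $e$ turns by $2\pi$ along it, then the signed areas satisfy ${\rm area}(x+ae)={\rm area}(x)+\pi a^2$. This classical identity \cite{FLT} follows by expanding $\frac12\oint(x+ae)\times d(x+ae)$ and using $e\times dx=0$. So for a simple counterclockwise road enclosing area $A$, the closed tracks of a regular motion satisfy
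\begin{equation}\label{area}
{\rm area}(\gamma_k)=A-2\pi t_k .
\end{equation}
The area left for the $k$th axle is
$$A_k=A-\pi\Bigl(\sum_{i\le k}l_i^2-\sum_{i<k}m_i^2\Bigr).$$

\begin{theorem}\label{T3}
Let $\gamma_0$ be a simple closed road enclosing area $A$, and let $\delta>0$. There is $l_*=l_*(\gamma_0,\delta,\lambda)>0$ such that for every train of size $l\le l_*$ the following holds.
\begin{itemize}
\item[{\bf A.}] If $A_k\ge\delta l^2$ for all $k\le n$, then there is a unique regular motion, and it is periodic.
\item[{\bf B.}] If $A_k\le-\delta l^2$ for some $k\le n$, then no motion has all $v_k>0$ on a half-line of values of $s$. Thus the train jackknifes after finitely many laps, whether pulled or pushed, from every initial position with all $v_k>0$.
\end{itemize}
\end{theorem}

\begin{remark}
For identical on-axle trailers of length $l\le l_*$, the largest number of trailers is exactly $\lfloor A/\pi l^2\rfloor$, unless $A/\pi l^2$ is within $\delta$ of an integer. In that case, if $\delta<1/2$, the error is at most one. For example, on an ellipse with semiaxes $2$ and $1$ the steady-turn bound allows $nl^2<1/4$, whereas the true threshold tends to $2$.
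\end{remark}

Theorem~\ref{T1} cannot follow the tracks down to the size of a trailer. For that we need an exact inequality. For a closed road of rotation index one and length $2\pi\rho$, put
$$\omega=\sup|\rho\kappa-1|,\qquad E=\oint\kappa_s^2\,ds .$$
The mean value of $\kappa$ is $1/\rho$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{omega}
\omega\le(2\pi\rho^3E)^{1/2}.
\end{equation}
We write $\rho_k,\omega_k,E_k$ for these quantities on $\gamma_k$.

\begin{proposition}\label{P4}
For all sufficiently small $\varepsilon_0>0$, depending only on $\lambda$, the inequalities $\omega_{k-1}\le\varepsilon_0$ and $l\le\varepsilon_0\rho_{k-1}$ imply $E_k\le E_{k-1}$.
\end{proposition}

This is proved in Appendix~B.

\medskip
{\bf Proof of Theorem~\ref{T3}.} After a reflection, the road is counterclockwise. A trailer does not affect those in front of it, so in constructing tracks we may prolong the train as far as needed. The symbols $o(\cdot)$ refer to $l\to0$ and are uniform over trains of size $l$. Fix a small $\varepsilon_0$ as in Proposition~\ref{P4}.

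By F2, choose $t'\in(0,A/2\pi)$ such that the flow has $\omega\le\varepsilon_0/4$ for $t\ge t'$. Let $t_k$ range over a fixed compact part of $[t',A/2\pi)$. Theorem~\ref{T1} then gives $|\rho(t_k)\kappa_k-1|\le\varepsilon_0/4+o(1)$. Since $1/\rho_k$ is the mean of $\kappa_k$, for small $l$ we obtain
\begin{equation}\label{window}
\omega_k\le\varepsilon_0,\qquad \rho(t_k)/2\le\rho_k\le2\rho(t_k).
\end{equation}
Consider the first track with $t_k\ge t'$. Its local energy is bounded by (\ref{energy}), and it is not longer than $\gamma_0$. So it has $E_k\le E_*$, where $E_*$ does not depend on the train.

Choose $t''\in(t',A/2\pi)$ with $16\pi\rho(t'')^3E_*\le\varepsilon_0^2$. By (\ref{window}) and Proposition~\ref{P4}, for small $l$ the inequality $E_k\le E_*$ persists up to the first index with $t_k\ge t''$. At that index, (\ref{omega}) gives
$$\omega_k\le(2\pi\rho_k^3E_*)^{1/2}\le\varepsilon_0 .$$
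The sequence $\rho_k$ does not increase. So Propositions~\ref{P1} and~\ref{P4} produce the next track, with the same estimates, whenever $\rho_k\ge l/\varepsilon_0$. These tracks are convex and have positive area. By (\ref{area}) the process must stop.

Let $j$ be the first index with $\rho_j<l/\varepsilon_0$. The first $j$ trailers have a unique regular motion, it is periodic, and $\omega_j=O(l^{3/2})$. Parametrizing $\gamma_j$ by its tangent angle shows that its area is $\pi\rho_j^2(1+O(\omega_j))$. Hence, by (\ref{area}),
\begin{equation}\label{Ak}
\frac{A_k}\pi=\rho_j^2-\sum_{j<i<k}(l_i^2-m_i^2)-l_k^2+o(l^2),\qquad k>j,
\end{equation}
with an error independent of $k$. For $k\le j$ we have $A_k\ge{\rm area}(\gamma_{j-1})-\pi l^2>0$, because $\rho_{j-1}\ge l/\varepsilon_0$ and $\omega_{j-1}\le\varepsilon_0$.

Let us prove {\bf A}. Only the case $n>j$ remains. Take $l$ as the unit of length. By (\ref{Ak}), $n-j$ is bounded in terms of $\lambda$ and $\varepsilon_0$. Put
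$$r_k^2=\rho_j^2-\sum_{j<i\le k}(l_i^2-m_i^2).$$
Then $r_{k-1}^2-l_k^2\ge\delta/\pi-o(1)$ for $j<k\le n$. Suppose that $\kappa_{k-1}=1/r_{k-1}+o(1)$, as is true for $k-1=j$. Then Proposition~\ref{P1} applies, and (\ref{beta}) and (\ref{curv}) give in turn
$$z_k=(r_{k-1}^2-l_k^2)^{-1/2}+o(1),\qquad \zeta_k=o(1),\qquad \kappa_k=1/r_k+o(1).$$
A bounded number of such steps constructs the whole motion.

To prove {\bf B}, suppose that a motion has all $v_k>0$ on a half-line. There the hitch angles are bounded by $\pi$, so each $\theta_k$ differs from the tangent angle of the road by a bounded amount. Shift the motion by whole laps and pass to a limit. We obtain a motion on $\R$ with all $v_k\ge0$ and the same bounds. By Proposition~\ref{P1}, its first $j$ trailers perform the periodic motion constructed above.

For $k\ge j$, let $2\pi\bar\rho_k$ be the lower limit, as $p\to\infty$, of the length of $\gamma_k$ over $p$ laps divided by $p$. Thus $\bar\rho_j=\rho_j$. From (\ref{kin}),
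$$|\dot\gamma_{k-1}|^2=|\dot\gamma_k|^2+(l_k^2-m_k^2)\dot\theta_k^2,\qquad |\dot\gamma_{k-1}|\ge l_k|\dot\theta_k| .$$
Over $p$ laps, $\theta_k$ increases by $2\pi p+O(1)$. Minkowski's inequality, used in the same way in \cite{MM}, now gives
$$\bar\rho_{k-1}^{\,2}\ge\bar\rho_k^{\,2}+l_k^2-m_k^2,\qquad \bar\rho_{k-1}\ge l_k .$$
With (\ref{Ak}), this shows that $A_k\ge-o(l^2)$ for all $k\le n$. For small $l$ this contradicts the assumption of {\bf B}. \eproof

\begin{remark}
The motions in Theorems~\ref{T2} and~\ref{T3} are locally exponentially stable when the train is pulled. Indeed, the linearization of (\ref{kin}) is triangular and bounded, and its diagonal entries $-v_k/l_k$ are uniformly negative in $s$. If all hitches lie on the axles and $\kappa_0\in C^1$, each trailer adds one bounded derivative to the track. The tail trajectory is then strongly admissible in the sense of \cite{GM}, and the feedback of that paper stabilizes the same motion backward as well.
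\end{remark}

\section{Maneuverability of long trains.}

We return to the question of which curves the tail can trace. Fix $R>0$ and $0<T<R^2/2$. Call a road admissible if $|\kappa_0|\le1/R$ and $|\kappa_0'|\le1/R^2$. Fix a sequence of trains with sizes $l\to0$ and with $t_n\to T$.

\begin{definition}
A unit-speed curve $\Gamma:\R\to\R^2$ is traceable in the limit if these trains have regular motions along admissible roads such that the tail paths $x_n$, parametrized by arc length, converge to $\Gamma$ uniformly on bounded intervals. The road may depend on the train.
\end{definition}

\begin{theorem}\label{T4}
A curve is traceable in the limit if and only if it is the image of an admissible road under the curve shortening flow at time $T$. Every such curve is real analytic.
\end{theorem}

{\bf Proof.} Choose $T'\in(T,R^2/2)$. By F1, the flows of admissible roads have a common curvature bound on $[0,T']$. So Theorem~\ref{T1} applies to all of them with the same constants. The path $x_n$ is within distance $l$ of $\gamma_n$, and the ratio of their length elements is $1+O(l^2)$. Thus (\ref{close}) also holds for $x_n$. Using one road for all the trains proves sufficiency.

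Conversely, let the tail paths converge to $\Gamma$. In each of the corresponding flows take for $u$ the arc length at time $T$, with $u=0$ matching the base point of the tail path. The points $X(0,0)$ are bounded, because $X_t$ is bounded. By the Arzel\`a--Ascoli theorem and F1, along a subsequence the roads converge locally to an admissible road, and their flows converge to its flow. By (\ref{close}), the limit flow equals $\Gamma$ at time $T$. Analyticity follows from F3. \eproof

\medskip
In particular, a curve that contains a straight segment is traceable in the limit only if it is a straight line. By \cite{GM}, the tail of any on-axle train can follow a smooth lane change exactly. Under the present steering bounds, the tails of long trains cannot even approach such a curve, whatever control is used to produce their regular motions.

\section*{Appendix A. Proof of Proposition~\ref{P2}.}

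Work on an interval $[0,T]$ where $|\kappa|\le K$. For two points $P,Q$ of the evolving curve, let $d$ be their distance and $L$ the length of the arc between them. Put $Z=d-\varphi(L,t)$. We show that $Z\ge0$, first for $\varphi=c'L$ with $0<c'<c$, and then for
$$\varphi=\sigma\arctan(L/\sigma),\qquad \sigma^2=c^2+c^6t/16 .$$
The first comparison is Huisken's, and the second function is modeled on that of Andrews and Bryan.

At $t=0$ the first inequality is assumed. The second holds for $L\ge2$, because $d\ge2c>\pi c/2$. For $L\le2$ it follows from
$$d\ge2\sin(L/2)\ge\arctan L\ge c\arctan(L/c).$$

Suppose that $Z$ takes a negative value. Then so does $Z+\eta t$ for some $\eta>0$. Since $d(t)\ge cL(0)-2Kt$ and $L(t)\le L(0)$, negative values occur only for bounded $L(0)$. On this range $Z$ is uniformly Lipschitz in $t$. By shortening $[0,T]$, we can make the infimum of $Z+\eta t$ negative but as close to zero as we wish.

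Along a minimizing sequence, $t$ and $L$ stay away from zero, because $Z\ge-Ct$ and $Z\ge-L$. So does $d$, since $d\ge(2/K)\sin(KL/2)$ for $L\le\pi/K$, and for larger $L$ a small $d$ would make $Z+\eta t$ smaller than its infimum. (For the last assertion choose $\eta$ small enough.) Translate the flows in $u$ and in the plane, and pass to a smooth limit using F1. In the limit flow the infimum is attained at a point with $t,L,d>0$. There $Z_t\le-\eta$.

Let $w=(Q-P)/d$, and let primes denote derivatives in $L$. The first variation gives $w\cdot\tau_P=w\cdot\tau_Q=\varphi'=\cos\alpha$, where $0<\alpha<\pi/2$. Also $d_t=w\cdot(\kappa_QN_Q-\kappa_PN_P)$. If $\tau_P=\tau_Q$, the second variation that moves both points forward gives $d_t\ge0\ge4\varphi''$. Otherwise $\tau_P+\tau_Q$ is parallel to $w$, and moving the points in opposite directions gives $d_t\ge4\varphi''$.

Somewhere on the arc the tangent is parallel to the chord. Hence $\int|\kappa|\,ds\ge2\alpha$, and $L_t=-\int\kappa^2ds\le-4\alpha^2/L$. Therefore
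\begin{equation}\label{Zt}
-\eta\ge Z_t\ge4\varphi''+4\varphi'\alpha^2/L-\varphi_t .
\end{equation}
For $\varphi=c'L$ this is impossible. Letting $c'\to c$, we get $d\ge cL$.

For the second function put $y=L/\sigma$. At the minimum, $cL\le d<\pi\sigma/2$, so $1+y^2\le4/c^2$. Put $q=1-\cos\alpha=y^2/(1+y^2)$. The inequality $\arcsin p\ge p+p^3/6$, with $p=\sin(\alpha/2)$, gives $\alpha^2\ge2q+q^2/3$. Consequently
$$4\varphi''+\frac{4\varphi'\alpha^2}L\ge\frac{4y^3}{3\sigma(1+y^2)^3}\ge\frac{c^6y^3}{48\sigma}.$$
On the other hand,
$$\varphi_t=\sigma_t\Bigl(\arctan y-\frac y{1+y^2}\Bigr)\le\frac{c^6}{32\sigma}\cdot\frac{2y^3}3=\frac{c^6y^3}{48\sigma}.$$
This again contradicts (\ref{Zt}).

Finally, as $L\to0$ we have $d=L-\kappa^2L^3/24+o(L^3)$ and $\varphi=L-L^3/(3\sigma^2)+o(L^3)$. So
$$\kappa^2\le8/\sigma^2\le128c^{-6}(1+t)^{-1}.$$
By F1, the flow exists for all time. \eproof

\section*{Appendix B. Proof of Proposition~\ref{P4}.}

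Scale so that $\rho_{k-1}=1$, and hence $l\le\varepsilon_0$. By (\ref{beta}) and (\ref{curv}), $z=1+O(\varepsilon_0)$ and $l\zeta=O(\varepsilon_0)$. Put
$$U=\oint\zeta^2d\xi,\qquad W=\oint\zeta'^2d\xi .$$
For $a\in\{l_k,-m_k\}$ we have $J^2=(1+a^2)(1+O(\varepsilon_0l^2))$, and the last term in (\ref{curv}) is $O(\varepsilon_0l^2|\zeta|)$. Since $\oint\zeta\zeta'=0$, the energy of the curve $x+ae$ is
\begin{align}
\oint\Bigl(\frac{d\kappa^a}{d\xi}\Bigr)^2\frac{d\xi}J
&=(1+a^2)^{-7/2}(U+a^2W)+O(\varepsilon_0l^2)(U+W)\nonumber\\
&=U+a^2\Bigl(W-\frac72U\Bigr)+O(\varepsilon_0l^2)(U+W).\label{Ea}
\end{align}

The axle path is closed, so $\oint e\,d\xi=0$. Also $\oint ze\,d\xi=-\oint\nu'd\xi=0$. If $\bar z$ is the mean of $z$, it follows that
$$\oint\zeta\nu\,d\xi=\oint z^2e\,d\xi=\oint(z-\bar z)^2e\,d\xi=O(\varepsilon_0\sqrt U).$$
The axle path has length $L=2\pi+O(\varepsilon_0)$, and $\theta(\xi)=\theta(0)+2\pi\xi/L+O(\varepsilon_0)$. So the Fourier coefficients of $\zeta$ with indices $\pm1$ are $O(\varepsilon_0\sqrt U)$. The coefficient with index zero vanishes. Parseval's identity gives $W\ge(4-O(\varepsilon_0))U$. For small $\varepsilon_0$ this implies
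$$W-\frac72U\ge\frac{U+W}{11}.$$
Subtracting the two cases of (\ref{Ea}), we obtain
$$E_{k-1}-E_k\ge\Bigl(\frac\lambda{11}-O(\varepsilon_0)\Bigr)l^2(U+W)\ge0 .$$
\eproof

\end{document}
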